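# A converse to kinematic reversibility for a translating sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A body that retraces its path through a Stokesian fluid puts every fluid particle back where it began. We ask whether it can achieve this in any other way. For a sphere translating through unbounded fluid, we prove that no path with a piecewise continuous tangent and no cusps restores the fluid, or even a small open patch of it. If the driving force is piecewise constant, or analytic in time, the fluid is restored exactly when the motion is reciprocal. Moreover, among piecewise analytic paths without cusps, the final displacement of any open patch determines the whole path. For arbitrary paths of finite length, we recover the net number of traversals of each arc from the far field, a result that extends to a passive sphere of finite size and to Stokeslet flows. Finally, we show that any finite set of tracers can be returned by a non-reciprocal motion, although $6n+1$ generic tracers identify every polygon of at most $n$ edges, up to backtracking.

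## 1. Introduction

Reversibility is among the most familiar features of viscous flow. A drop of dye sheared between two cylinders reassembles when the cylinders are turned back (Heller 1960), and a swimmer with a reciprocal stroke makes no progress (Purcell 1977). Accordingly, non-reciprocal cycles are used on the microscale both for swimming (Koens & Lauga 2021) and for mixing (Arrieta *et al.* 2015).

Such cycles also allow one particle to steer another. Walker *et al.* (2022) used Lie brackets to show that a force-driven sphere can carry a tracer to any position, and examined the corresponding problems for a finite passive sphere and for two tracers near a Stokeslet. Shum *et al.* (2025) constructed explicit manoeuvres for one or two passive particles in the far field. These results suggest a complementary question, which does not seem to have been posed. Can the sphere travel around a non-reciprocal loop that returns *every* tracer to its starting point? More generally, does the final displacement of the fluid reveal the path that was taken?

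The Stokes equations alone do not settle the matter. Between concentric cylinders, each fluid circle turns through an angle that is linear in the two cylinder angles, so that every closed cycle restores the fluid. Nor does the general theory of paths provide an answer. Chen (1958) and Hambly & Lyons (2010) proved that a path is determined, up to retracing, by all of its iterated integrals, which amounts to knowing its effect on every control system. A single system can retain much less. Indeed, in the closely related centre problem for Abel equations (Brudnyi 2006), there are analytic non-reciprocal controls that return all small solutions (Alwash 1989; Giné, Grau & Santallusia 2019).

Our main aim is therefore to establish a converse to reversibility for the exact flow around a sphere. In §2, we define the classes of paths that we treat and state two theorems: a path without cusps cannot restore the fluid and, among piecewise analytic such paths, it is determined by the displacement that it causes. We prove both in §3 by continuing the flow into the interior of the sphere. In §4, we obtain a weaker conclusion for all paths of finite length, valid for each of the force-driven models of Walker *et al.* (2022), which completes the converse for analytic forces. Lastly, in §5, we examine what can be learned from finitely many tracers.

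## 2. Reversibility

Consider a torque-free sphere of unit radius in an unbounded fluid, driven by an integrable force $\mathbf f(t)$. In dimensionless form, its centre satisfies $\dot\gamma=\mathbf f$, with $\gamma(0)=\mathbf 0$. A tracer at $\mathbf x$, with $\mathbf r=\mathbf x-\gamma$ and $r=|\mathbf r|>1$, moves according to

$$
\dot{\mathbf x}=\mathsf K(\mathbf r)\mathbf f,\qquad
\mathsf K=\frac34\left(\frac{\mathsf I}{r}+\frac{\mathbf r\mathbf r^T}{r^3}\right)+\frac14\left(\frac{\mathsf I}{r^3}-\frac{3\mathbf r\mathbf r^T}{r^5}\right).\tag{2.1}
$$

The outcome does not depend on the speed of traversal. Hence, a *path* will mean a curve of finite length $T$ starting at the origin, parameterised by arclength unless stated otherwise.

Let $X_\gamma$ map the initial position of a tracer to its final position. This map is real analytic, because (2.1) is analytic in space, and so is determined by its values on any non-empty open set. It also determines the endpoint of the path, since

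$$
X_\gamma(\mathbf x)-\mathbf x=\frac{3}{4|\mathbf x|}\left(\mathsf I+\frac{\mathbf x\mathbf x^T}{|\mathbf x|^2}\right)\gamma(T)+O(|\mathbf x|^{-2}).\tag{2.2}
$$

We write $\Phi_\gamma=X_\gamma-\gamma(T)$ for the same map in the frame of the sphere. Concatenating paths composes these maps, whilst reversing a path inverts its map.

**Definition 1.** A path is *restoring* if $X_\gamma$ is the identity on a non-empty open set. To *reduce* a path is to delete, finitely many times, an arc together with an immediately following reversal of that arc. A path is *reciprocal* if it can be reduced to a point.

Reduction leaves $X_\gamma$ unchanged, so every reciprocal path is restoring. This is the usual statement of kinematic reversibility.

**Definition 2.** A path of positive length is *advancing* if every time in $[0,T]$ has a neighbourhood on which $\mathbf e\cdot\mathbf f\ge\delta$ almost everywhere, for some unit vector $\mathbf e$ and some $\delta>0$.

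This condition is local, so an advancing path may be closed, may cross itself and may repeat arcs. A path with a piecewise continuous tangent is advancing precisely when it has no *cusp*, by which we mean a time at which $\mathbf f(t^+)=-\mathbf f(t^-)$.

**Theorem 1.** *No advancing path is restoring.*

Every polygon reduces either to a point or to a polygon without cusps. Thus, a piecewise constant force restores the fluid if and only if the motion is reciprocal.

We call a path *piecewise analytic* if it consists of finitely many arcs whose arclength parameterisations extend analytically beyond their endpoints.

**Theorem 2.** *Let $\gamma$ and $\tilde\gamma$ be piecewise analytic paths without cusps. If $X_\gamma=X_{\tilde\gamma}$ on a non-empty open set, then $\gamma=\tilde\gamma$.*

These statements cannot be obtained by reading off the iterated integrals of the path term by term, as the control fields $\mathbf g_i=(\mathsf K-\mathsf I)\mathbf e_i$ obey non-trivial relations. For example,

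$$
\sum_{i,j,k,l}\epsilon_{ijk}\big[[\mathbf g_l,[\mathbf g_l,\mathbf g_i]],[\mathbf g_j,\mathbf g_k]\big]=\mathbf 0,
$$

because this field is invariant under rotations, and hence radial, yet changes sign under reflections.

Instead, we will continue $\Phi_\gamma$ analytically until it becomes singular. Detecting non-trivial compositions through their singularities is an established idea in one variable (see Cohen 1995), and Lemma 1 below plays a role similar to that of the hyperbolic development of Hambly & Lyons (2010).

## 3. Tracers inside the sphere

### 3.1. Geometry of the continued flow

With $\mathbf n=\mathbf r/r$, the relative motion is given by

$$
\dot r=-m_\parallel\,\mathbf f\cdot\mathbf n,\qquad
\dot{\mathbf n}=-\frac{m_\perp}{r}\big(\mathbf f-(\mathbf f\cdot\mathbf n)\mathbf n\big),\tag{3.1}
$$

where

$$
m_\parallel=\frac{(1-r)^2(1+2r)}{2r^3},\qquad m_\perp=-\frac{(1-r)(1+r+4r^2)}{4r^3}.
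$$

This system is analytic for all $\mathbf r\neq\mathbf 0$, so we may release fictitious tracers inside the sphere. The surface $r=1$ consists of fixed points and cannot be crossed. A solution can therefore cease to exist only by reaching the centre, in which case we say that it is *captured*.

For $0<r<1$, define

$$
\mathbf w=h(r)\,\mathbf n,\qquad h(r)=(1-r)\sqrt{\frac{1+2r}{r}}.
$$

Direct calculation gives $h^2=2r^2m_\parallel$ and $hh'=2rm_\perp$. In particular, $h$ decreases from $\infty$ to $0$, and capture corresponds to $|\mathbf w|\to\infty$. These identities also give $h'm_\parallel=hm_\perp/r$, so that the terms in $\mathbf f\cdot\mathbf n$ cancel and (3.1) becomes

$$
\dot{\mathbf w}=\sigma\,\mathbf f,\qquad \sigma=-\frac{hm_\perp}{r}=h^9\,\frac{1+3r^2-4r^3}{4(1-3r^2+2r^3)^4}>0.\tag{3.2}
$$

In these coordinates, every tracer moves parallel to the sphere. Further, $h^{-2}=r+O(r^3)$ is an invertible analytic function of $r$ near zero, whence

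$$
\sigma=|\mathbf w|^9M(|\mathbf w|^{-2})\tag{3.3}
$$

for large $|\mathbf w|$, with $M$ analytic near zero and $M(0)=1/4$. We fix $W$ such that $\sigma\ge|\mathbf w|^9/8$ whenever $|\mathbf w|\ge W$.

### 3.2. Establishing the converse

Our first observation is that a tracer near the centre of an advancing sphere is soon captured, in either forward or backward time.

**Lemma 1.** *Suppose that $\mathbf e\cdot\mathbf f\ge\delta>0$ almost everywhere between the times $t_0$ and $t_1$, for a unit vector $\mathbf e$. Let $\mathbf w$ solve (3.2) between these times, with $\mathbf w(t_0)=\mathbf w_0$ and $|\mathbf w_0|\ge3W/\delta$. If $(t_1-t_0)\,\mathbf e\cdot\mathbf w_0\ge0$, then*

$$
|t_1-t_0|\le(3/\delta)^9\,|\mathbf w_0|^{-8}.
$$

*Proof.* Reversing $t$, $\mathbf f$ and $\mathbf e$ if necessary, assume that $t_1>t_0$ and $\mathbf e\cdot\mathbf w_0\ge0$. Let $\ell(t)=\int_{t_0}^t\sigma\,\mathrm dt$ be the distance travelled by $\mathbf w$. Then $|\mathbf w|\ge\mathbf e\cdot\mathbf w\ge\delta\ell$ and $|\mathbf w|\ge|\mathbf w_0|-\ell$. Since $\delta\le1$, these combine to give $|\mathbf w|\ge\delta(|\mathbf w_0|+\ell)/3\ge W$. Hence,

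$$
t_1-t_0=\int\frac{\mathrm d\ell}{\sigma}\le 8\left(\frac3\delta\right)^9\int_0^\infty\frac{\mathrm d\ell}{(|\mathbf w_0|+\ell)^9}=\left(\frac3\delta\right)^9|\mathbf w_0|^{-8}.\qquad\square
$$

The initial positions whose trajectories exist throughout $[0,T]$ form an open subset of $\mathbb R^3\setminus\{\mathbf 0\}$. Let $\Omega_\gamma$ be the component of this set that contains $\{r\ge1\}$. The flow extends $\Phi_\gamma$ to $\Omega_\gamma$ as an analytic map that never takes the value $\mathbf 0$.

**Proposition 1.** *If $\gamma$ is advancing, then $\Omega_\gamma$ has a boundary point $\mathbf x^*\ne\mathbf 0$. Every such point is captured exactly at time $T$, and $\Phi_\gamma(\mathbf x)\to\mathbf 0$ as $\mathbf x\to\mathbf x^*$ within $\Omega_\gamma$.*

*Proof.* Apply Lemma 1 with $t_0=0$, taking $\mathbf w_0$ to be a large positive multiple of the vector $\mathbf e$ associated with this time. The resulting tracer is captured before time $T$. Thus, $\Omega_\gamma$ is a proper open subset of the connected set $\mathbb R^3\setminus\{\mathbf 0\}$, and has a boundary point there. Any such point $\mathbf x^*$ is captured at some time $t^*\in(0,T]$, as it would otherwise belong to $\Omega_\gamma$.

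Suppose that $t^*<T$. Choose $\eta>0$ such that $[t^*-2\eta,t^*+2\eta]\subset[0,T]$ and a single pair $\mathbf e,\delta$ serves throughout this interval. Since $|\mathbf w|\to\infty$ along the trajectory of $\mathbf x^*$, there is a time $t_0\in(t^*-\eta,t^*)$ at which

$$
|\mathbf w(t_0)|>3W/\delta,\qquad(3/\delta)^9|\mathbf w(t_0)|^{-8}<\eta .
$$

By continuous dependence, these inequalities also hold for points of $\Omega_\gamma$ near $\mathbf x^*$. Their trajectories exist on $[t_0-\eta,t_0+\eta]$, which contradicts Lemma 1 for one of the choices $t_1=t_0\pm\eta$. Hence, $t^*=T$.

Finally, $\Phi_\gamma$ is bounded near $\mathbf x^*$. If the last claim failed, there would be points $\mathbf x_k\to\mathbf x^*$ in $\Omega_\gamma$ with $\Phi_\gamma(\mathbf x_k)\to\mathbf y\neq\mathbf 0$. Solving backwards from time $T$, their trajectories would remain uniformly distant from the centre on a fixed interval ending at $T$. The same would then hold for the trajectory of $\mathbf x^*$, a contradiction. $\square$

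*Proof of Theorem 1.* Suppose that $\gamma$ is advancing and restoring. By (2.2), it is closed, so $\Phi_\gamma$ is the identity in the fluid and, by analyticity, throughout $\Omega_\gamma$. Then $\Phi_\gamma(\mathbf x)\to\mathbf x^*\ne\mathbf 0$ as $\mathbf x\to\mathbf x^*$, contrary to Proposition 1. $\square$

### 3.3. Recovering the path

Theorem 2 requires a further argument, since two paths that merge tangentially form a cusp when one of them is reversed. We will show that such a merger produces a fractional power in a function that must be analytic.

Suppose that $\gamma\ne\tilde\gamma$ satisfy the hypotheses of Theorem 2. By (2.2), they share an endpoint, and $\Phi_\gamma=\Phi_{\tilde\gamma}$ in the fluid. Removing their longest common final arc preserves this equality. Neither remainder is a point, as the other would then contradict Theorem 1.

We shift time along each remainder so that both end at $t=0$, and continue their tangents $\mathbf f$ and $\tilde{\mathbf f}$ analytically past this time. By construction, these tangents do not agree identically near $t=0$.

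#### 3.3.1. A shared boundary point

Let $\Omega$ be the component of $\Omega_\gamma\cap\Omega_{\tilde\gamma}$ that contains the fluid, so that $\Phi_\gamma=\Phi_{\tilde\gamma}$ on $\Omega$. As before, $\Omega$ has non-zero boundary points. Each lies on the boundary of at least one of $\Omega_\gamma$ and $\Omega_{\tilde\gamma}$, so the common map tends to $\mathbf 0$ there by Proposition 1. Such a point therefore belongs to neither set and lies on both boundaries. Thus, every non-zero boundary point of $\Omega$ is captured at $t=0$ under both paths. We fix one, denoted by $\mathbf x^*$.

#### 3.3.2. Coordinates at capture

Near $t=0$, complete $\mathbf f$ to an analytic orthonormal frame satisfying

$$
\dot{\mathbf f}=\kappa_1\mathbf d_1+\kappa_2\mathbf d_2,\qquad\dot{\mathbf d}_j=-\kappa_j\mathbf f,\tag{3.4}
$$

as in Bishop (1975). Write $\mathbf w=u^{-1}\mathbf f+p_1\mathbf d_1+p_2\mathbf d_2$, with $p,\kappa\in\mathbb R^2$. Equation (3.2) then reads

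$$
\frac{\mathrm d}{\mathrm dt}u^{-1}=\sigma+\kappa\cdot p,\qquad\dot p=-u^{-1}\kappa .
$$

Along the trajectory of $\mathbf x^*$, the distance travelled by $\mathbf w$ diverges, so $\mathbf e\cdot\mathbf w\to+\infty$ for the vector $\mathbf e$ associated with the final time. Lemma 1 now gives $|\mathbf w(t)|=O(|t|^{-1/8})$, so that $\dot p$ is integrable. Consequently, $p$ has a finite limit $P^*$, and $u$ decreases to zero through positive values.

Taking $u$ as the independent variable, we obtain

$$
\frac{\mathrm dt}{\mathrm du}=-u^7Q,\qquad\frac{\mathrm dp}{\mathrm du}=u^6\kappa(t)\,Q,\tag{3.5}
$$

where, by (3.3),

$$
\frac1Q=(1+u^2|p|^2)^{9/2}\,M\!\left(\frac{u^2}{1+u^2|p|^2}\right)+u^9\kappa(t)\cdot p.\tag{3.6}
$$

This system is analytic at $u=0$, where $Q=4$.

Fix a small $u_1>0$. A trajectory that starts near $\mathbf x^*$ crosses $u=u_1$ transversally, shortly before $t=0$, and may then be followed to $u=0$ using (3.5). Let $(\tau,P)$ be the resulting value of $(t,p)$. Both stages are analytic local diffeomorphisms. Hence, $(\tau,P)$ are analytic coordinates on a neighbourhood $U$ of $\mathbf x^*$, which we take to be a coordinate ball centred on $(0,P^*)$. A point of $U$ survives to $t=0$ exactly when $\tau>0$. Shrinking $U$ if necessary, the second path likewise provides analytic coordinates $(\tilde\tau,\tilde P)$.

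The connected set $U\cap\{\tau>0\}$ meets $\Omega$ and, by §3.3.1, contains no boundary point of $\Omega$. It is therefore contained in $\Omega$.

#### 3.3.3. A fractional exponent

Consider the initial positions with coordinates $(\tau,P^*)$. Along this curve, $P-\tilde P$ is an analytic function of $\tau$ in a neighbourhood of zero.

For small $\tau>0$, the two paths carry such a point to the same final position $\mathbf w(0)$. As $\tau\to0^+$, the final value of $u$ tends to zero with $p$ bounded, in both frames. Thus, $\mathbf w(0)/|\mathbf w(0)|$ tends to both $\mathbf f(0)$ and $\tilde{\mathbf f}(0)$, which must be equal. We may therefore choose the two frames to agree at $t=0$. By (3.4), $\kappa$ and $\tilde\kappa$ cannot then agree identically, so

$$
\kappa(t)-\tilde\kappa(t)=c\,t^k+O(t^{k+1})
$$

for some integer $k\ge0$ and non-zero $c\in\mathbb R^2$.

Let $(u_0,p_0)$ be the common final value of $(u,p)$, and set $u=u_0v$ and $t=u_0^8s$. System (3.5) becomes

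$$
\frac{\mathrm ds}{\mathrm dv}=-v^7Q,\qquad\frac{\mathrm dp}{\mathrm dv}=u_0^7v^6\kappa(u_0^8s)\,Q,\qquad (s,p)\big|_{v=1}=(0,p_0),
$$

for $0\le v\le1$, and similarly for the second path. On bounded sets, (3.6) gives $Q=4+O(u_0^2)$, whence

$$
s=\tfrac12(1-v^8)+O(u_0^2),\qquad\tau=\tfrac12u_0^8\big(1+O(u_0^2)\big).\tag{3.7}
$$

At equal arguments, $Q-\tilde Q=O(u_0^{8k+9})$. The right-hand sides of the two systems therefore differ by $O(u_0^{8k+9})$ in the first equation, and by $4c\,u_0^{8k+7}v^6s^k+O(u_0^{8k+9})$ in the second.

Moreover, these right-hand sides have Lipschitz constants $O(u_0^2)$ in $(s,p)$. By Grönwall's inequality, the two solutions differ by $O(u_0^{8k+7})$, and this difference alters the right-hand sides by only $O(u_0^{8k+9})$. Integrating to $v=0$, we find

$$
P-\tilde P=-4c\,u_0^{8k+7}\int_0^1v^6\left(\frac{1-v^8}{2}\right)^k\mathrm dv+O(u_0^{8k+9}).
$$

The integral is positive. By (3.7), $|P-\tilde P|$ is thus asymptotic to a positive multiple of $\tau^{k+7/8}$. This is impossible, since an analytic function that is not identically zero vanishes to integer order. The contradiction proves Theorem 2. $\square$

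## 4. The far field

### 4.1. Models and currents

The preceding arguments rely on the potential dipole in (2.1). To include other models, we now allow any kernel of the form

$$
\mathsf K=\alpha(r)\,\mathsf I+\beta(r)\frac{\mathbf r\mathbf r^T}{r^2},\qquad\alpha,\beta=\frac{3}{4r}+O(r^{-2}),\tag{4.1}
$$

where $\alpha$ and $\beta$ are power series in $1/r$ that converge for large $r$. This class contains (2.1) and its Stokeslet approximation. By the expansions of Jeffrey & Onishi (1984), it also contains the exact relation $\dot{\mathbf x}=\mathsf K\dot\gamma$ between the velocities of a passive sphere of any radius and the driven sphere. Here, $\mathbf f$ continues to denote $\dot\gamma$.

We also consider tracers in the flow of a fixed Stokeslet,

$$
\dot{\mathbf x}=\left(\frac{\mathsf I}{|\mathbf x|}+\frac{\mathbf x\mathbf x^T}{|\mathbf x|^3}\right)\mathbf f,\tag{4.2}
$$

for which the path is defined as $\gamma(t)=\int_0^t\mathbf f$.

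The *current* of a path is the vector measure $J_\gamma$ defined by $\int\boldsymbol\varphi\cdot\mathrm dJ_\gamma=\int\boldsymbol\varphi(\gamma)\cdot\mathrm d\gamma$ for continuous fields $\boldsymbol\varphi$. It records the signed number of traversals of each arc, but not their order.

**Theorem 3.** *In any of the models (4.1) and (4.2), suppose that two paths of finite length give the passive particle the same final position from every sufficiently distant initial position. Then they have the same current.*

Following one path by the reverse of the other, it suffices to show that $J_\gamma=0$ for a path that returns every distant particle. For (4.1), this reduction uses (2.2), which remains valid and shows that the combined path is closed.

### 4.2. The warping of a distant ring

Let $\{\mathbf e_x,\mathbf e_y,\mathbf e_z\}$ be any right-handed orthonormal frame and write $\zeta=\gamma_x+\mathrm i\gamma_y$. Let $Z(R,\theta)$ be the final $z$ coordinate of a particle that starts at $R(\cos\theta\,\mathbf e_x+\sin\theta\,\mathbf e_y)$. In Appendix A, we prove that

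$$
\lim_{R\to\infty}\frac{R^{k+1}}{2\pi}\int_0^{2\pi}Z(R,\theta)\,\mathrm e^{\mathrm ik\theta}\,\mathrm d\theta=\frac{3}{2^{2k+1}}\binom{2k}{k}\oint\zeta^k\,\mathrm d\gamma_z\tag{4.3}
$$

for every closed path, every kernel (4.1) and every integer $k\ge0$. If all distant particles return, it follows that

$$
\oint\zeta^k\,\mathrm d\gamma_z=0\quad\text{for all }k\ge0\text{ and all frames.}\tag{4.4}
$$

### 4.3. The fixed Stokeslet

The same conclusion holds for (4.2). In terms of $\mathbf v=\mathbf x/|\mathbf x|^3$ and $S=\mathbf v\cdot\mathbf v$, this system is polynomial:

$$
\dot{\mathbf v}=S\,\mathbf f-5(\mathbf f\cdot\mathbf v)\mathbf v,\qquad\dot S=-8(\mathbf f\cdot\mathbf v)S .
$$

If all distant tracers return, its flow map is the identity near the origin of $\mathbb R^3$, and hence of $\mathbb C^3$.

Put $\boldsymbol\nu=\mathbf e_x+\mathrm i\mathbf e_y$ and take $\mathbf v(0)=q\boldsymbol\nu+\varepsilon\bar{\boldsymbol\nu}$, with $q$ and $\varepsilon$ small. When $\varepsilon=0$, the solution is $q\boldsymbol\nu/(1+5q\zeta)$. Its return in every frame shows that $\gamma$ is closed. To first order in $\varepsilon$, we have

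$$
S=4q\varepsilon(1+5q\zeta)^{-8/5},\qquad\frac{\mathrm d}{\mathrm dt}\big[(1+5q\zeta)v_z\big]=4q\varepsilon(1+5q\zeta)^{-3/5}\dot\gamma_z .
$$

As $v_z$ vanishes initially and finally, $\oint(1+5q\zeta)^{-3/5}\mathrm d\gamma_z=0$ for all small $q$. Expanding in $q$ yields (4.4).

### 4.4. Recovering the current

We regard the closed path as a wire and introduce its Biot–Savart field

$$
\mathbf B(\mathbf x)=\oint\frac{\mathrm d\gamma\times(\mathbf x-\gamma)}{|\mathbf x-\gamma|^3},\qquad\text{for which}\qquad
\mathbf x\cdot\mathbf B=\oint(\gamma\times\mathrm d\gamma)\cdot\nabla_{\mathbf y}\frac1{|\mathbf x-\mathbf y|}\bigg|_{\mathbf y=\gamma}.
$$

For large $|\mathbf x|$, the function $|\mathbf x-\mathbf y|^{-1}$ expands in homogeneous harmonic polynomials of $\mathbf y$. Those of degree $k$ are spanned by the powers $(\boldsymbol\nu\cdot\mathbf y)^k$ as the frame varies. Since $(\gamma\times\mathrm d\gamma)\cdot\boldsymbol\nu=\mathrm i(\gamma_z\,\mathrm d\zeta-\zeta\,\mathrm d\gamma_z)$, each such power with $k\ge1$ contributes a multiple of

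$$
\mathrm ik\oint\zeta^{k-1}(\gamma_z\,\mathrm d\zeta-\zeta\,\mathrm d\gamma_z)=-\mathrm i(k+1)\oint\zeta^k\,\mathrm d\gamma_z=0 .
$$

Hence, $\mathbf x\cdot\mathbf B=0$ outside a large ball. In this region, $\mathbf B$ is the gradient of a harmonic function, which is independent of radius and therefore constant. Thus, $\mathbf B$ vanishes outside the ball.

Now $\mathbf B$ is analytic away from the path. The complement of the path is connected, because almost every ray from one of its points misses a curve of finite length. It follows that $\mathbf B=\mathbf 0$ almost everywhere. As $\mathbf B$ is locally integrable and $\nabla\times\mathbf B=4\pi J_\gamma$ in the sense of distributions, we conclude that $J_\gamma=0$, proving Theorem 3. $\square$

**Corollary 1.** *The following hold in each of the models (4.1) and (4.2).*

*(a) If $\dot\gamma$ is real analytic on a compact time interval, with speed that may vary or vanish, then every sufficiently distant particle returns if and only if the path is reciprocal.*

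*(b) An injective path is determined among injective paths by its effect on distant particles, and no path with the same effect is shorter.*

*Proof.* Part (a) follows from Theorem 3 and Appendix B. For (b), an injective path starts at the origin and traces out the support of its current. Its length equals the total variation of this current, which is a lower bound for the length of any path with the same current. $\square$

## 5. Finitely many tracers

Returning to (2.1), we now show that the open set in Theorem 1 cannot be replaced by a finite one. Nevertheless, finitely many tracers suffice to identify polygons with a bounded number of edges.

**Proposition 2.** *(a) For any finite set of tracers, there is a non-reciprocal closed polygon that returns them all.*

*(b) For almost every choice of $6n+1$ initial positions, the final positions of these tracers distinguish all polygons of at most $n$ edges, up to reduction. No choice of fewer than $n$ tracers has this property.*

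*Proof.* (a) Consider the joint state of the sphere and the tracers, and partition the states according to mutual reachability by polygons with edges parallel to the coordinate axes. The orbit theorem (Sussmann 1973) states that each class is an immersed submanifold to which the three control fields are tangent.

The sum of two of these fields is also tangent to every class, so a diagonal step of the sphere keeps the state within its class. This step can therefore be undone by a polygon with edges parallel to the axes. The resulting loop traverses its diagonal edge only once, so it is not reciprocal.

(b) We use Theorem 2 of Sontag (2002), which concerns a real analytic function $F(\lambda,\xi)$ on a product of connected analytic manifolds, with $\lambda$ ranging over a manifold of dimension $d$. It states that, for almost every choice of $\xi_1,\dots,\xi_{2d+1}$, any two values of $\lambda$ that are distinguished by some $\xi$ are distinguished by one of the $\xi_j$.

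Let $\lambda\in\mathbb R^{3n}$ list the edges of the polygon, let $\xi=(\mathbf x,\mathbf a)$ with $|\mathbf x|>1$ and $\mathbf a\in\mathbb R^3$, and put $F=\mathbf a\cdot X_\lambda(\mathbf x)$. By Fubini's theorem, almost every choice of $6n+1$ tracers determines $X_\lambda$, and our Theorem 2 then determines the reduced polygon.

Conversely, $N$ tracers with the stated property give a continuous injection into $\mathbb R^{3N}$ from the open set of $\lambda\in\mathbb R^{3n}$ with non-zero edges and no two consecutive edges parallel. Invariance of domain implies that $N\ge n$. $\square$

## 6. Discussion

We have examined how much of the motion of a sphere is recorded in the fluid that it displaces. A finite set of tracers can always be returned by a non-reciprocal manoeuvre, in keeping with the flexibility found by Walker *et al.* (2022) and Shum *et al.* (2025). An open patch of tracers behaves quite differently. For piecewise analytic paths without cusps, it retains the entire route, including the order in which repeated loops were traversed.

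This rigidity has a consequence for mechanical efficiency. In the tracer model, the dissipated energy is proportional to $\int|\mathbf f|^2\,\mathrm dt$. By Corollary 1(b) and the Cauchy–Schwarz inequality, an injective path traversed at constant speed minimises dissipation among all motions that produce the same displacement of the fluid in the same time.

Several questions remain open. We have not shown that every restoring path of finite length is reciprocal in the extended, tree-like sense of Hambly & Lyons (2010). Any counterexample must have zero current and admit no reduction to an advancing path. We also do not know whether analyticity can be weakened to smoothness in Theorem 2. Finally, our results concern exact displacements. Manoeuvres built from high-order Lie brackets move the fluid very little, so reconstruction from noisy measurements would require a separate stability analysis.

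## Appendix A. The ring formula

We prove (4.3) by allowing $\theta$ to be complex. Let the closed path have length $T>0$, put $\eta=1/(8T)$, and consider the strip $0\le\operatorname{Im}\theta\le\log(\eta R)$. The initial position $\mathbf x_0=R(\cos\theta\,\mathbf e_x+\sin\theta\,\mathbf e_y)$ satisfies $\mathbf x_0\cdot\mathbf x_0=R^2$, and its Hermitian norm obeys $\|\mathbf x_0\|\le\eta R^2$. We extend (4.1) holomorphically using the principal root $r=(\mathbf r\cdot\mathbf r)^{1/2}$. All estimates below are uniform in $t$ and $\theta$ as $R\to\infty$.

For as long as $\|\mathbf r\|\le2\eta R^2$ and $|r^2-R^2|\le R^2/2$, we have $\|\mathsf K\|=O(R)$, and so $\mathbf r=\mathbf x_0+O(R)$. Further,

$$
\frac{\mathrm d(r^2)}{\mathrm dt}=-2(1-\alpha-\beta)\,\mathbf r\cdot\mathbf f=-2\mathbf x_0\cdot\mathbf f+O(R),
$$

which gives $r^2=R^2-2\mathbf x_0\cdot\gamma+O(R)$. Since $|2\mathbf x_0\cdot\gamma|\le R^2/4$, neither assumed bound is attained when $R$ is large. The solution therefore exists on $[0,T]$, and $Z$ is holomorphic and $2\pi$-periodic in the strip.

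On the upper edge of the strip, write $\mathrm e^{-\mathrm i\theta}=qR$ with $|q|=\eta$, and define $g=(1-q\zeta)^{-1/2}$. Here, $2\mathbf x_0\cdot\gamma=R^2q\zeta+O(1)$, so

$$
\frac1r=\frac gR+O(R^{-2}),\qquad\mathbf r\cdot\mathbf f=\tfrac12R^2q\dot\zeta+O(R).
$$

As $\dot g=q\dot\zeta g^3/2$, the height $z(t)$ of the particle satisfies

$$
\dot z=\alpha\dot\gamma_z+\beta\frac{\mathbf r\cdot\mathbf f}{r^2}(z-\gamma_z)
=\left(\frac{3g}{4R}+O(R^{-2})\right)\dot\gamma_z+\left(\frac{3\dot g}{4R}+O(R^{-2})\right)(z-\gamma_z).
$$

Since $z(0)=0$, Grönwall's inequality gives $z=O(R^{-1})$. Hence,

$$
Z=\frac{3}{4R}\oint(g\,\mathrm d\gamma_z-\gamma_z\,\mathrm dg)+O(R^{-2})=\frac{3}{2R}\oint g\,\mathrm d\gamma_z+O(R^{-2}).
$$

We now shift the contour in (4.3) to the upper edge, on which $\mathrm e^{\mathrm ik\theta}=(qR)^{-k}$. The integral selects the coefficient of $q^k$ in $g$, namely $4^{-k}\binom{2k}{k}\zeta^k$, and the error is $O(R^{-k-2})$. This establishes (4.3).

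## Appendix B. Analytic paths with zero current

Let $\gamma$ be a non-constant real analytic map on a compact interval, with $J_\gamma=0$. By the Puiseux parameterisation of curve germs, near each time we may write $\gamma=\Gamma\circ s$. Here, $s$ is real analytic and $\Gamma$ is an injective real analytic parameterisation of an irreducible branch, unique up to an analytic change of parameter.

The pairs consisting of a point and such a branch through it form a one-dimensional manifold, with the maps $\Gamma$ providing charts. This manifold is Hausdorff, because distinct branches meet only at isolated points. The path lifts continuously to it, and the image $\Sigma$ of the lift is a compact arc or a circle. By compactness and the isolation of intersections, the projection $\Sigma\to\mathbb R^3$ is injective away from finitely many points.

The multiplicity of $J_\gamma$ at a generic point is therefore the signed number of times that the lift passes the corresponding point of $\Sigma$. As these numbers vanish, the lift is closed and, if $\Sigma$ is a circle, has winding number zero. Thus, $\gamma$ factors through a real-valued function $s$ with equal initial and final values. By analyticity, $s$ has finitely many monotone runs.

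At any turning point, we may cancel the shorter adjacent run against its neighbour, which lowers the number of runs. Repeating this reduces the path to a point, so $\gamma$ is reciprocal.

## References

Alwash, M. A. M. 1989 On a condition for a centre of cubic non-autonomous equations. *Proc. R. Soc. Edinb.* A **113**, 289–291.

Arrieta, J., Cartwright, J. H. E., Gouillart, E., Piro, N., Piro, O. & Tuval, I. 2015 Geometric mixing, peristalsis, and the geometric phase of the stomach. *PLoS ONE* **10**, e0130735.

Bishop, R. L. 1975 There is more than one way to frame a curve. *Am. Math. Mon.* **82**, 246–251.

Brudnyi, A. 2006 On the center problem for ordinary differential equations. *Am. J. Math.* **128**, 419–451.

Chen, K.-T. 1958 Integration of paths: a faithful representation of paths by noncommutative formal power series. *Trans. Am. Math. Soc.* **89**, 395–407.

Cohen, S. D. 1995 The group of translations and positive rational powers is free. *Q. J. Math.* **46**, 21–93.

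Giné, J., Grau, M. & Santallusia, X. 2019 A counterexample to the composition condition conjecture for polynomial Abel differential equations. *Ergod. Theory Dyn. Syst.* **39**, 3347–3352.

Hambly, B. & Lyons, T. 2010 Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. Math.* **171**, 109–167.

Heller, J. P. 1960 An unmixing demonstration. *Am. J. Phys.* **28**, 348–353.

Jeffrey, D. J. & Onishi, Y. 1984 Calculation of the resistance and mobility functions for two unequal rigid spheres in low-Reynolds-number flow. *J. Fluid Mech.* **139**, 261–290.

Koens, L. & Lauga, E. 2021 Geometric phase methods with Stokes theorem for a general viscous swimmer. *J. Fluid Mech.* **916**, A17.

Purcell, E. M. 1977 Life at low Reynolds number. *Am. J. Phys.* **45**, 3–11.

Shum, H., Zoppello, M., Astwood, M. & Morandotti, M. 2025 Control of microparticles through hydrodynamic interactions. *J. Fluid Mech.* **1004**, A4.

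Sontag, E. D. 2002 For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12**, 553–583.

Sussmann, H. J. 1973 Orbits of families of vector fields and integrability of distributions. *Trans. Am. Math. Soc.* **180**, 171–188.

Walker, B. J., Ishimoto, K., Gaffney, E. A. & Moreau, C. 2022 The control of particles in the Stokes limit. *J. Fluid Mech.* **942**, A1; arXiv:2105.13550.
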